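# The Sharp Gap between the Two SAOR Formats for Linear Complementarity Problems with Symmetric M-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**-Han, Yuan and Jiang proposed a forward and a backward SAOR format for the linear complementarity problem. They remarked that the formats coincide for symmetric matrices, and proved a comparison theorem in the parameters $\omega,\gamma$. We determine how far these statements can be pushed. Let $M$ be a symmetric M-matrix, let the initial vector be feasible, and fix $0<\gamma\le\omega\le1$. The formats need not coincide. If one reaches relative error $\varepsilon$ within $l$ sweeps, where $\ln l\ll\ln(1/\varepsilon)\ll l$, then in the worst case the other needs
$$l+(c_*+o(1))\sqrt{l\ln(1/\varepsilon)},\qquad c_*=\frac{2\gamma}{\sqrt{\omega(2-\omega)(2-\gamma)}},$$
sweeps to reach $2\varepsilon$. One-dimensional obstacle problems attain this bound. Up to a term of the same order and a doubling of the tolerance, the sweep count on every such problem is inversely proportional to $2\omega(2-\omega)/(2-\gamma)$, whatever the ordering. For symmetric $H_+$-matrices and fixed $0<\gamma\le\omega<2$, this law holds up to an error controlled by the initial energy. When that error is negligible, SAOR gains at most the factor $\omega<2$ over projected Gauss-Seidel.

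**Index Terms** - SAOR method, linear complementarity problem, lower bound, ordering, M-matrix, H-matrix, monotone

## I. INTRODUCTION

Let $M\in R^{n\times n}$ and $q\in R^n$. The linear complementarity problem LCP$(M,q)$ asks for a vector $z$ with
$$z\ge0,\qquad Mz+q\ge0,\qquad z^T(Mz+q)=0. \tag{1.1}$$
Symmetric M-matrices arise in (1.1) from obstacle and free boundary problems [2].

Projected relaxation methods for (1.1) go back to Cryer [3] and Ahn [4]; see [5,6] for later convergence conditions. In [1], Han, Yuan and Jiang introduce two SAOR formats, which sweep the unknowns in opposite directions, and remark that these coincide when $M$ is symmetric. For L-matrices, feasible initial vectors and $0<\gamma\le\omega\le1$, their Theorem 4.4 states that larger parameters give smaller iterates within one format. From it they infer that the best parameters should lie in $[1,\infty)$. They do not estimate the gain.

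The closest earlier results are of two kinds. Saha and Tewari [7] compare methods on each single problem. Under an isotonicity assumption and from a supersolution, cyclic coordinate descent is at least as fast as gradient descent. Like [1], this gives an order but no factor. A factor is known asymptotically for linear systems, from the work of Kahan and Varga [8]. If an irreducible symmetric M-matrix has Jacobi spectral radius $\mu$, then its Gauss-Seidel spectral radius lies in $[\mu^2,\mu/(2-\mu)]$ for every ordering. This does not describe the phase in which the active set of (1.1) is changing. Worst-case effects of the ordering for positive semidefinite matrices are studied in [9,10].

In this paper we compare SAOR iterations on each single symmetric problem, after finitely many sweeps, with bounds that do not involve the dimension or the condition number. Section III treats $H_+$-matrices and limits the gain from fixed overrelaxation parameters, up to an error depending on the initial energy. Section IV treats M-matrices with feasible initial vectors in the monotone parameter range, where the error is exponentially small. Section V constructs problems attaining the resulting gap between the two formats, with the same constant.

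Several ideas are borrowed. Relaxation is viewed as a time evolution in [11], and Gauss-Seidel orderings are interpreted through paths of a Markov chain in [12]. The two-index recursion of Section IV follows Crandall and Liggett [13]. Its exponential weights follow Davies [14], and the resulting estimate is akin to the Carne-Varopoulos bound [15]. The last step of the proof of Theorem 3.2 is a known argument for the implicit Euler method [16].

Inequalities, $|\cdot|$ and $x_+=\max(x,0)$ are understood entrywise. We write $D=\operatorname{diag}(M)$, $B=D-M=(b_{ij})$, and
$$\|x\|=(x^TDx)^{1/2},\qquad \|x\|_M=(x^TMx)^{1/2},\qquad f(z)=\tfrac12z^TMz+q^Tz .$$
The notation $u\ll v$ means $u/v\to0$.

**Definition 1.** $M$ is an L-matrix if its diagonal is positive and $B\ge0$. It is an M-matrix if, in addition, $M^{-1}$ exists and is nonnegative. It is an $H_+$-matrix if $D-|B|$ is an M-matrix.

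**Lemma 1.1** [2,17] Let $M$ be a symmetric $H_+$-matrix with $D=I$. Then $|B|\pi\le\pi$ for some vector $\pi>0$, and the eigenvalues of $M$ lie in $(0,2)$. Problem (1.1) has a unique solution $z^*$, and $\|z-z^*\|_M^2\le2(f(z)-f(z^*))$ for all $z\ge0$.

**Lemma 1.2** [18,19] The following inequalities hold.

1. $u\ln\frac up+(1-u)\ln\frac{1-u}{1-p}\ge2(u-p)^2$ for $u,p\in(0,1)$.
2. $\binom{k+l}{k}\ge\frac{(k+l)^{k+l}}{(k+l+1)k^kl^l}$ for integers $k,l\ge1$.
3. If $S$ is binomial with $h$ trials and success probability $p$, then $\Pr(S\le(p-t)h)\le e^{-2t^2h}$ for $t\geq0$.

## II. SAOR METHOD FOR LCP(M,q)

Let $M=D-L-U$, with $L$ strictly lower and $U$ strictly upper triangular. Let $0<\omega<2$, $0\le\gamma<2$ and $\alpha=\omega(2-\omega)\in(0,1]$. The formats of [1] are as follows.

**Format I.** Choose $z^0\ge0$, and for $k\ge1$ compute
$$z^k=\left(z^{k-1}-D^{-1}\{-\gamma L(z^k-z^{k-1})+\alpha(Mz^{k-1}+q)\}\right)_+. \tag{2.1}$$

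**Format II.** Use (2.1) with $U$ in place of $L$.

Their iterates are denoted by $z_I^k$ and $z_{II}^k$. More generally, fix any ordering of the unknowns. Let $L$ retain those $b_{ij}$ for which $j$ precedes $i$, and let $U=B-L$. We call the sequence (2.1) a *run*. The two formats are the runs for the natural and the reversed ordering. Two runs are always compared on the same $M,q,z^0$, and bars mark the quantities of the second.

We put $\zeta=z^0-z^*$, assume $\zeta\ne0$, and define
$$N(\varepsilon)=\min\{k:\|z^k-z^*\|\le\varepsilon\|\zeta\|\}.$$
The change of variables $z\mapsto D^{1/2}z$ preserves the form of (2.1), so from now on $D=I$. Set
$$a=\frac1\alpha-1,\qquad g=\frac\gamma\alpha,\qquad \sigma=\frac{2\omega(2-\omega)}{2-\gamma}=\frac1{1+a-g/2}.$$
Then (2.1) is equivalent to
$$z^k\ge0,\qquad r^k\ge0,\qquad (z^k)^Tr^k=0, \tag{2.2}$$
where
$$\begin{aligned}r^k&=\alpha^{-1}(I-\gamma L)(z^k-z^{k-1})+Mz^{k-1}+q\\&=(1+a)z^k-az^{k-1}-L\big(gz^k+(1-g)z^{k-1}\big)-Uz^{k-1}+q.\end{aligned} \tag{2.3}$$

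**Remark**

1. We call $\sigma$ the *speed* of the run. Projected Jacobi ($\omega=1,\gamma=0$) has speed 1, and projected Gauss-Seidel ($\omega=\gamma=1$) has speed 2.
2. For symmetric $M$, the unprojected iteration matrices of the two formats have the same eigenvalues. The gap found below is therefore invisible to their spectral radii.

## III. COMPARISON ANALYSIS FOR $H_+$-MATRIX

In this section $M$ is a symmetric $H_+$-matrix, so $U=L^T$. The ordering enters a run only through the skew-symmetric matrix $L-U$, which we estimate first.

**Lemma 3.1.** For every ordering there is a matrix $X$ with $L-U=X-X^T$ and $\|Xx\|\le\|x\|_M$ for all $x$.

**Proof.** Let $s_{ij}=1$ if $j$ precedes $i$, and $s_{ij}=-1$ otherwise. Put
$$2X=L-U-\operatorname{diag}\Big(\sum_js_{ij}|b_{ij}|\pi_j/\pi_i\Big),\qquad \xi_{ij}=\frac{x_i}{\pi_i}-\operatorname{sgn}(b_{ij})\frac{x_j}{\pi_j}.$$
Then $X-X^T=L-U$ and $2(Xx)_i=-\sum_js_{ij}|b_{ij}|\pi_j\xi_{ij}$. By the Cauchy-Schwarz inequality and $|B|\pi\le\pi$,
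$$4\|Xx\|^2\le\sum_{i,j}|b_{ij}|\pi_i\pi_j\xi_{ij}^2=2\sum_i\frac{(|B|\pi)_i}{\pi_i}x_i^2-2x^TBx\le2\|x\|_M^2.\qquad\square$$

**Theorem 3.2.** Let $M$ be a symmetric $H_+$-matrix, $z^0\ge0$ and $E=f(z^0)-f(z^*)$. Consider two runs with arbitrary orderings and $\omega,\gamma,\bar\omega,\bar\gamma\in(0,2)$. If $k=\lceil\bar\sigma l/\sigma\rceil$, then
$$\|z^k-\bar z^l\|\le C\sqrt{E\ln(2+l)},$$
where $C$ depends only on the four parameters.

**Proof.** Below, $C$ denotes various constants of this kind. Put $d^k=z^k-z^{k-1}$. Since $2L=I-M+X-X^T$, formula (2.3) becomes
$$r^k=\sigma^{-1}d^k+Mz^k+q+Z^Td^k-\tfrac g2Xd^k,\qquad Z=(\tfrac g2-1)M+\tfrac g2X. \tag{3.1}$$
Lemmas 1.1 and 3.1 give $\|Zx\|\le C\|x\|_M$. By (2.2) we have $\langle r^k,d^k\rangle\le0$. Together with $\|d^k\|_M^2\le2\|d^k\|^2$, this yields
$$f(z^{k-1})-f(z^k)\ge\sigma^{-1}\|d^k\|^2+\tfrac{g-1}2\|d^k\|_M^2\ge\min(\sigma^{-1},a+\tfrac g2)\|d^k\|^2 .$$
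Hence
$$\sum_k\|d^k\|^2\le CE,\qquad \|z^k-z^*\|_M^2\le2E. \tag{3.2}$$

Next we introduce a sequence that does not depend on the ordering. Let $u^0=z^0$, let $u^k$ minimize $f(u)+\|u-u^{k-1}\|^2/(2\sigma)$ over $u\ge0$, and put $p^k=u^k-u^{k-1}$. Then
$$\langle\sigma^{-1}p^k+Mu^k+q,\;u^k-v\rangle\le0\qquad\text{for all }v\ge0. \tag{3.3}$$
Taking $v=u^{k-1}$ gives $f(u^{k-1})-f(u^k)\ge\sigma^{-1}\|p^k\|^2+\frac12\|p^k\|_M^2$. Thus
$$\sum_k\|p^k\|^2\le\sigma E,\qquad\sum_k\|p^k\|_M^2\le2E,\qquad\|u^k-z^*\|_M^2\le2E. \tag{3.4}$$
Add (3.3) at index $k$ with $v=u^{k+1}$ to (3.3) at index $k+1$ with $v=u^k$. We obtain
$$2\sigma\|p^{k+1}\|_M^2\le\|p^k\|^2-\|p^{k+1}\|^2.$$
Multiplying by $k$ and summing gives $\sum_kk\|p^{k+1}\|_M^2\le E/2$. So $\sum_kk\|p^k\|_M^2\le5E/2$, and by the Cauchy-Schwarz inequality,
$$\sum_{k\le K}\|p^k\|_M\le C\sqrt{E\ln(2+K)}. \tag{3.5}$$

Now let $y^k=z^k-u^k$ and $A^2=\sum_{k\le K}\|y^k\|_M^2$. Add $\langle r^k,y^k\rangle\le0$ to (3.3) with $v=z^k$, and sum over $1\le k\le K$. Since $y^0=0$, we get
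$$\frac{\|y^K\|^2}{2\sigma}+A^2\le-\sum\langle d^k,Zy^k\rangle+\frac g2\sum\langle Xd^k,y^k\rangle. \tag{3.6}$$
We have $d^k=p^k+y^k-y^{k-1}$, so summation by parts gives
$$\sum\langle Xd^k,y^k\rangle=\sum\langle Xp^k,y^k\rangle+\langle Xy^K,y^K\rangle-\sum\langle Xy^{k-1},d^k-p^k\rangle.$$
By Lemma 3.1, (3.2), (3.4) and (3.5), the right side of (3.6) is at most
$$CA\sqrt E+C\sqrt{E\ln(2+K)}\,\max_{k\le K}\|y^k\|.$$
Use $CA\sqrt E\le A^2+C^2E/4$. For a given $k$, apply the result at an index $K\le k$ where $\|y^K\|$ is largest. It follows that
$$\|z^k-u^k\|\le C\sqrt{E\ln(2+k)}. \tag{3.7}$$
The same estimate holds for the second run and its sequence $\bar u^l$.

Finally, let $u(t)$ and $\bar u(t)$ be the piecewise linear functions with $u(\sigma i)=u^i$ and $\bar u(\bar\sigma j)=\bar u^j$. For $\sigma(i-1)<t<\sigma i$, (3.3) and convexity give
$$\langle u'(t),u(t)-v\rangle\le\langle u'(t),u^i-v\rangle\le f(v)-f(u^i).$$
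If also $\bar\sigma(j-1)<t<\bar\sigma j$, take $v=\bar u(t)$, for which $f(v)\le f(\bar u^{j-1})$. Adding the corresponding inequality for $\bar u$, we find
$$\tfrac12\tfrac d{dt}\|u-\bar u\|^2\le[f(u^{i-1})-f(u^i)]+[f(\bar u^{j-1})-f(\bar u^j)].$$
Therefore $\|u(t)-\bar u(t)\|^2\le2(\sigma+\bar\sigma)E$ for all $t$. At $t=\bar\sigma l$ we also have $\|u(t)-u^k\|\le\sqrt{\sigma E}$ by (3.4). Together with (3.7), this proves the theorem. $\square$

**Corollary 3.3.** Under the hypotheses of Theorem 3.2, let $\bar N(\varepsilon)$ be finite. Then
$$N(\varepsilon+\delta)\le\left\lceil\frac{\bar\sigma}{\sigma}\bar N(\varepsilon)\right\rceil,\qquad\delta=\frac{C\sqrt{E\ln(2+\bar N(\varepsilon))}}{\|\zeta\|}. \tag{3.8}$$
In particular, if $0<\bar\gamma\le\bar\omega<2$ and $N_{GS}$ refers to projected Gauss-Seidel in any ordering, then
$$\bar N(\varepsilon)\ge\frac{N_{GS}(\varepsilon+\delta)-1}{\bar\omega}. \tag{3.9}$$

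**Proof.** Apply Theorem 3.2 with $l=\bar N(\varepsilon)$. For (3.9), take $\sigma=2$ and note that $\bar\gamma\le\bar\omega$ implies $\bar\sigma\le2\bar\omega$. $\square$

**Remark.** If $\bar\gamma=\bar\omega$, then $\bar\sigma=2\bar\omega$, and (3.8) with the runs exchanged shows that the factor $\bar\omega$ is attained in the same sense. So parameters above 1 do help, as suggested in [1], but by less than a factor 2. The corollary is informative when $\delta$ is small. For a finite element obstacle problem with mesh width $h$ and a fixed smooth initial function, $\sqrt E/\|\zeta\|$ is of order $h$. Since $C$ depends on the parameters, the corollary does not cover parameters that tend to 2 with the mesh.

## IV. MONOTONE COMPARISON ANALYSIS

Throughout this section we assume that
$$M\text{ is a symmetric M-matrix},\qquad z^0\in\Delta=\{x\ge0: Mx+q\ge0\},\qquad 0\le\gamma\le\omega(2-\omega). \tag{4.1}$$
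The last condition says that $0\le g\le1$. It covers the range $0<\gamma\le\omega\le1$ of [1], for which the next lemma is contained in [1, Theorems 4.1 and 4.3].

**Lemma 4.1.** Every run satisfies $z^k\in\Delta$ and $z^*\le z^k\le z^{k-1}$.

**Proof.** Suppose $z^{k-1}\in\Delta$, and put $w=Mz^{k-1}+q$ and $d=z^{k-1}-z^k$. Then $d=\min(z^{k-1},\gamma Ld+\alpha w)$, so $d\ge0$ by induction along the ordering. Moreover,
$$Mz^k+q=w-d+Bd\ge(1-\alpha)w+(B-\gamma L)d\ge0.$$
Thus the run decreases within $\Delta$. By (2.2) its limit solves (1.1), and so equals $z^*$. $\square$

**Lemma 4.2.** Let $P,Q\ge0$ and $\pi>0$ satisfy
$$(P+P^T+Q+Q^T)\pi\le2\pi,\qquad(P+P^T)\pi\le\pi.$$
If vectors $u^k\ge0$ satisfy $u^k\le Pu^k+Qu^{k-1}$ for all $k\ge1$, then $\|u^k\|\le3\|u^0\|$.

**Proof.** For $A\ge0$ put $[u]_A^2=\sum_i(A\pi)_iu_i^2/\pi_i$. The Cauchy-Schwarz inequality gives $u^TAv\le[u]_A[v]_{A^T}$. Let $S(u)^2=2\|u\|^2-[u]_P^2-[u]_{P^T}^2$. By the hypotheses,
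$$[u]_Q^2+[u]_{Q^T}^2\le S(u)^2,\qquad\|u\|^2\le S(u)^2\le2\|u\|^2.$$
Taking the inner product of the recursion with $2u^k$, we obtain
$$S(u^k)^2\le2[u^k]_Q[u^{k-1}]_{Q^T}.$$
The right side is at most $[u^k]_Q^2+[u^{k-1}]_{Q^T}^2$, so $[u^k]_{Q^T}$ is nonincreasing. It is also at most $2S(u^k)[u^{k-1}]_{Q^T}$. Hence $S(u^k)\le2[u^0]_{Q^T}\le2S(u^0)$, and $\|u^k\|\le2\sqrt2\|u^0\|$. $\square$

We can now compare runs with different parameters and different orderings.

**Theorem 4.3.** Let two runs satisfy (4.1), and let $k,l\ge1$ with $\sigma k\ge\bar\sigma l$. Then
$$\|(z^k-\bar z^l)_+\|\le3e^{-J}\|\zeta\|,$$
where
$$J=k\ln\frac{(\sigma+\bar\sigma)k}{\bar\sigma(k+l)}+l\ln\frac{(\sigma+\bar\sigma)l}{\sigma(k+l)}\ \ge\ \frac{2(\sigma k-\bar\sigma l)^2}{(\sigma+\bar\sigma)^2(k+l)}. \tag{4.2}$$

**Proof.** For all $k,l\ge0$ put $v^{k,l}=(z^k-\bar z^l)_+$. By Lemma 4.1, $v^{k,l}\le\zeta$ and $v^{k,0}=0$. Let $g_{ij}=g$ if $j$ precedes $i$ in the first run, and $g_{ij}=0$ otherwise. Define $\bar g_{ij}$ likewise. Let $T$ and $\bar T$ lower $k$ and $l$ by one, respectively.

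We claim that, for $k,l\ge1$,
$$(1+a+\bar a)v_i\le aTv_i+\bar a\bar Tv_i+\sum_jb_{ij}\big(g_{ij}+(1-g_{ij})T\big)\big(\bar g_{ij}+(1-\bar g_{ij})\bar T\big)v_j. \tag{4.3}$$
This is clear if $v_i^{k,l}=0$. Otherwise $z_i^k>0$, so $r_i^k=0\le\bar r_i^l$. By (2.3), the inequality $r_i^k\le\bar r_i^l$ is exactly (4.3) with $z^k-\bar z^l$ in place of $v^{k,l}$. All coefficients on the right are nonnegative, and the claim follows.

Fix $0\le s<1/\bar\sigma$, and put
$$\lambda=1+\sigma s,\qquad\mu=1-\bar\sigma s,\qquad\Gamma=1+a+\bar a(1-\mu)\ge1,$$
$$\lambda_{ij}=1+(1-g_{ij})\sigma s,\qquad\mu_{ij}=1-(1-\bar g_{ij})\bar\sigma s,\qquad u_i^k=\lambda^k\sup_{l\ge0}\mu^lv_i^{k,l}.$$
Then $u^0\le\zeta$. Multiplying (4.3) by $\lambda^k\mu^l$ and taking the supremum over $l$ gives $u^k\le Pu^k+Qu^{k-1}$, where
$$\Gamma P=(b_{ij}\mu_{ij}g_{ij}),\qquad\Gamma Q=a\lambda I+\big(b_{ij}\mu_{ij}(1-g_{ij})\lambda\big).$$

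We check the hypotheses of Lemma 4.2. Since $0\le P\le L$, we have $(P+P^T)\pi\le\pi$. The off-diagonal entries of $\Gamma(P+Q)$ are $b_{ij}\lambda_{ij}\mu_{ij}$. Whatever the orderings, $g_{ij}+g_{ji}=g$ and $\bar g_{ij}+\bar g_{ji}=\bar g$ for $i\ne j$. Hence
$$\lambda_{ij}\mu_{ij}+\lambda_{ji}\mu_{ji}\le2+(2-g)\sigma s-(2-\bar g)\bar\sigma s=2(\Gamma-a\lambda).$$
The equality uses $(1-g/2)\sigma=1-a\sigma$ and its barred version, and the middle expression is at least $2\mu>0$. Since $B$ is symmetric,
$$\Gamma(P+Q+P^T+Q^T)\pi\le2a\lambda\pi+2(\Gamma-a\lambda)B\pi\le2\Gamma\pi .$$

Lemma 4.2 now yields $\|v^{k,l}\|\le3\lambda^{-k}\mu^{-l}\|\zeta\|$. The choice
$$s=\frac{\sigma k-\bar\sigma l}{\sigma\bar\sigma(k+l)}$$
gives $\lambda^k\mu^l=e^J$. The inequality in (4.2) is Lemma 1.2(1) with $u=k/(k+l)$ and $p=\bar\sigma/(\sigma+\bar\sigma)$. $\square$

**Corollary 4.4.** Let two runs satisfy (4.1), and let $\varepsilon,\delta\in(0,1)$. Put $\varrho=\bar\sigma/\sigma$ and $l=\bar N(\varepsilon)$. Then
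$$N(\varepsilon+\delta)\le\left\lceil\varrho l+\sqrt{\tfrac12(1+\varrho)^3\,l\ln(3/\delta)}+\tfrac12(1+\varrho)^2\ln(3/\delta)\right\rceil .$$

**Proof.** Let $k=\varrho l+m$ be the right side. By (4.2),
$$J\ge\frac{2m^2}{(1+\varrho)^2((1+\varrho)l+m)}\ge\ln(3/\delta).$$
Now use $0\le z^k-z^*\le(\bar z^l-z^*)+(z^k-\bar z^l)_+$ and Theorem 4.3. $\square$

**Remark.** The runs may be exchanged, so Corollary 4.4 is a lower bound as well as an upper bound. Up to the displayed terms, the gain in [1, Theorem 4.4] equals the ratio of the speeds on every problem satisfying (4.1). In the same sense, projected Gauss-Seidel is twice as fast as projected Jacobi, and no ordering does better.

For the two formats with equal parameters, Corollary 4.4 gives the leading gap $2\sqrt{l\ln(3/\delta)}$. We now replace 2 by the constant
$$c_*=g\sqrt{2\sigma}=\frac{2\gamma}{\sqrt{\omega(2-\omega)(2-\gamma)}}.$$
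We keep $\omega$ and $\gamma>0$ fixed and consider the regime
$$l\to\infty,\qquad k=l+m,\qquad\sqrt{l\ln l}\ll m\ll l. \tag{4.4}$$

**Theorem 4.5.** Assume (4.1) with $\gamma>0$, and (4.4). Then, uniformly in $n,M,q,z^0$,
$$\|(z_{II}^k-z_I^l)_+\|\le\exp\Big(-(1+o(1))\frac{m^2}{c_*^2l}\Big)\|\zeta\|.$$

**Proof.** We compare Format II with binomial time averages of Format I. Fix $\eta\in(0,1)$, and put
$$\theta=\frac m{g^2\sigma l},\quad\Lambda=\theta m=\frac{2m^2}{c_*^2l},\quad\tau=\ln(1-g+ge^\theta),\quad b=\lfloor(2-\eta)m\rfloor,\quad h_0=\lceil m/g\rceil.$$
By (4.4), $\theta\to0$, $\tau=(1+o(1))g\theta$ and $\ln l\ll\Lambda\ll m$.

Set $z_I^j=z^0$ for $j<0$. Because $z^0\in\Delta$, the vector (2.3) for Format I is then nonnegative at every integer index. Let $S_h$ be binomial with $h$ trials and success probability $g$, and define the expectations
$$y_h^j=\mathbb E\,z_I^{\,j-b+S_h}\qquad(h\ge0).$$
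They satisfy $y_{h+1}^{j-1}=gy_h^j+(1-g)y_h^{j-1}$. Averaging (2.3) and using this identity twice, we get, for $h\ge1$,
$$(1+a)y_h^j-ay_h^{j-1}-Ly_{h+1}^{j-1}-U\big(gy_{h-1}^j+(1-g)y_{h-1}^{j-1}\big)+q\ge0.$$
The roles of $L$ and $U$ are now those of Format II. So, as in the proof of (4.3), the vectors $v_h^j=(z_{II}^j-y_h^j)_+$ satisfy
$$(1+a)v_h^j\le av_h^{j-1}+Lv_{h+1}^{j-1}+U\big(gv_{h-1}^j+(1-g)v_{h-1}^{j-1}\big)\qquad(j,h\ge1). \tag{4.5}$$
Lemma 4.1 and Markov's inequality for $e^{\theta S_h}$ give the boundary estimates
$$v_0^j\le\zeta,\qquad v_h^0\le\Pr(S_h>b)\,\zeta\le e^{-\theta b+\tau h}\zeta. \tag{4.6}$$

Next we construct a majorant. Put
$$\nu=\tfrac12(1+\eta)\sigma\tau^2,\qquad A_\pm=\frac{e^{\pm\tau}L+e^{\mp\tau}(1+g\nu)U}{1+(1+a)\nu}\ge0.$$
Since $x^TLx=x^TUx\le\frac12\|x\|^2$, we have
$$x^TA_\pm x\le\frac{\cosh\tau+\frac12g\nu e^{\mp\tau}}{1+(1+a)\nu}\|x\|^2=\big(1-\tfrac12\eta\tau^2+O(\tau^3)\big)\|x\|^2 .$$
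For large $l$ the factor is at most $1-\eta\tau^2/4$. Testing with a Perron vector shows that $A_\pm$ has spectral radius below 1. Hence $p_\pm=(I-A_\pm)^{-1}\zeta$ satisfies
$$p_\pm\ge\zeta,\qquad p_\pm\ge A_\pm p_\pm,\qquad\|p_\pm\|\le\frac{4\|\zeta\|}{\eta\tau^2}=e^{o(\Lambda)}\|\zeta\|.$$
The vectors
$$w_h^j=(1+\nu)^j\big(e^{-\theta b+\tau h}p_++e^{-\tau h}p_-\big)$$
therefore satisfy (4.5) with the inequality reversed, and they dominate the bounds (4.6). Induction on $j$, and for fixed $j$ on $h$, gives $v_h^j\le w_h^j$.

We have
$$k\ln(1+\nu)=(\tfrac{1+\eta}2+o(1))\Lambda,\qquad\tau h_0=(1+o(1))\Lambda,\qquad\theta b=(2-\eta+o(1))\Lambda.$$
Consequently $\|v_{h_0}^k\|\le e^{-(1-3\eta+o(1))\Lambda/2}\|\zeta\|$.

Finally, Lemma 4.1 gives $y_{h_0}^k\le z_I^l+\Pr(S_{h_0}<b-m)\zeta$. Since $b-m\le(1-\eta)gh_0$, Lemma 1.2(3) yields
$$(z_{II}^k-z_I^l)_+\le v_{h_0}^k+e^{-2\eta^2g^2h_0}\zeta.$$
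The last term is negligible because $h_0\gg\Lambda$. As $\eta$ is arbitrary, the theorem follows. $\square$

## V. EXTREMAL EXAMPLES

In this section we show that the exponent in Theorem 4.5 cannot be improved. We choose the obstacle so that Format I reaches it in every component at a prescribed sweep.

Let $M$ be a symmetric M-matrix, $0<\gamma\le\alpha$ and $0\ne w\ge0$. Define the unprojected iterates for $MY=w$ by
$$Y_I^0=0,\qquad(I-\gamma L)(Y_I^j-Y_I^{j-1})=\alpha(w-MY_I^{j-1}). \tag{5.1}$$
Define $Y_{II}^j$ in the same way with $U$ in place of $L$.

**Lemma 5.1.** Let $l\ge1$, $z^0=Y_I^l$ and $q=w-MY_I^l$. Then $z^0\in\Delta$, $z_I^l=z^*=0$, and $z_{II}^k\ge Y_I^l-Y_{II}^k$ for all $k$.

**Proof.** Put $w^j=w-MY_I^j$. If $w^{j-1}\ge0$, then $d=Y_I^j-Y_I^{j-1}\ge0$ and
$$w^j=(1-\alpha)w^{j-1}+(B-\gamma L)d\ge0.$$
So $Y_I^j$ increases, and $q\ge0$, which gives $z^*=0$. Also $Mz^0+q=w\ge0$. For $1\le j\le l$, the vectors $z^0-Y_I^j$ satisfy (2.2) with $r^j=0$. They are therefore the iterates of Format I, and $z_I^l=0$.

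For Format II, (2.2) gives
$$(I-\gamma U)z_{II}^j\ge\big((1-\alpha)I+(\alpha-\gamma)U+\alpha L\big)z_{II}^{j-1}-\alpha q.$$
The vectors $z^0-Y_{II}^j$ satisfy this with equality. Both $(I-\gamma U)^{-1}$ and the matrix on the right are nonnegative, so the last claim follows by induction. $\square$

**Theorem 5.2.** Fix $0<\gamma\le\omega(2-\omega)$. In the regime (4.4), there are problems with $M=\operatorname{tridiag}(-\frac12,1,-\frac12)$ and $z^0\in\Delta$ for which
$$z_I^l=z^*,\qquad\|z_{II}^k-z^*\|\ge\exp\Big(-(1+o(1))\frac{m^2}{c_*^2l}\Big)\|\zeta\|.$$

**Proof.** Index the unknowns by $-n,\dots,n$, and let $w$ be the unit vector at $0$. Formula (5.1) reads
$$Y_I^j=\sum_{t\ge0}(\gamma L)^t\Big[\big((1-\alpha)I+(\alpha-\gamma)L+\alpha U\big)Y_I^{j-1}+\alpha w\Big].$$
All terms are nonnegative. Hence, as $n\to\infty$, each component of $Y_I^j$ and $Y_{II}^j$ increases to the corresponding component for the index set $\mathbb Z$. We work first with these limits.

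For $|s|<\ln2$ the transforms $\hat Y(s)=\sum_ie^{si}Y_i$ are finite, and $L,U$ act on them as multiplication by $e^s/2$ and $e^{-s}/2$. Thus (5.1) gives $\hat Y_I^j(0)=\sigma j$ and, for $s\ne0$,
$$\hat Y_I^j(s)=\frac{\lambda(s)^j-1}{\cosh s-1},\qquad\hat Y_{II}^j(s)=\frac{\lambda(-s)^j-1}{\cosh s-1},\qquad\lambda(s)=1+\frac{\alpha(\cosh s-1)}{1-\gamma e^s/2}.$$
Taylor expansion yields
$$\ln\lambda(s)=\tfrac12\sigma s^2\big(1+\tfrac12g\sigma s+O(s^2)\big). \tag{5.2}$$

Fix $\eta\in(0,1)$, and put
$$s=\frac{(1+\eta)m}{g\sigma l},\qquad A=\sigma ls^2=(1+\eta)^2\frac{2m^2}{c_*^2l}.$$
Then $s\to0$ and $A\gg\ln l$, so fixed powers of $l$ and $s$ are $e^{o(A)}$. By (5.2), for large $l$,
$$l\ln\lambda(s)-k\ln\lambda(-s)=\tfrac12\sigma s^2m(\eta+o(1))\ge2/l.$$
Therefore
$$\sum_ie^{si}(Y_I^l-Y_{II}^k)_i\ge\lambda(s)^l/l=e^{(1/2+o(1))A}. \tag{5.3}$$

Let $i_0=(1+2\eta)\sigma ls$. The indices $i>i_0$ contribute to (5.3) at most
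$$e^{-\eta si_0}\hat Y_I^l((1+\eta)s)\le e^{(1/2-3\eta^2/2+o(1))A},$$
which is negligible. On the other hand, $\sum_{i\le i_0}e^{si}\le e^{(1+2\eta+o(1))A}$. So some index $i\le i_0$ satisfies
$$(Y_I^l-Y_{II}^k)_i\ge e^{-(1/2+2\eta+o(1))A}.$$

For sufficiently large finite $n$, this component is at least half as large, while $\|Y_I^l\|\le\sum_i(Y_I^l)_i\le\sigma l$. Apply Lemma 5.1, and let $\eta$ tend to zero sufficiently slowly. $\square$

**Corollary 5.3.** Fix $0<\gamma\le\omega(2-\omega)$, and let $l\to\infty$ with $\ln l\ll\ln(1/\varepsilon)\ll l$. Among all problems with a symmetric M-matrix, $z^0\in\Delta$ and $N_I(\varepsilon)\le l$, the largest value of $N_{II}(2\varepsilon)$ is
$$l+(c_*+o(1))\sqrt{l\ln(1/\varepsilon)}.$$
The same holds with the formats exchanged.

**Proof.** Fix $\eta\in(0,1)$ and take $m=\lceil(1\pm\eta)c_*\sqrt{l\ln(1/\varepsilon)}\rceil$, so that (4.4) holds. The errors are nonincreasing by Lemma 4.1. With the plus sign, Theorem 4.5 bounds the relative error of $z_{II}^{l+m}$ by $\varepsilon+\varepsilon^{(1+\eta)^2+o(1)}\le2\varepsilon$. With the minus sign, Theorem 5.2 gives a problem where it is at least $\varepsilon^{(1-\eta)^2+o(1)}>2\varepsilon$. Reversing the numbering of the unknowns exchanges the formats. $\square$

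For $\omega=\gamma=1$, the best choice in [1, Theorem 4.4], Theorem 4.3 is itself sharp up to a polynomial factor, with no restriction to the regime (4.4).

**Theorem 5.4.** Let $\omega=\gamma=1$ and $k\ge l\ge1$. Let $\mathcal E(k,l)$ be the supremum of $\|z_{II}^k-z^*\|/\|\zeta\|$ over all problems with a symmetric M-matrix, $z^0\in\Delta$ and $z_I^l=z^*$. Then
$$\frac{e^{-J}}{(k+l)^3}\le\mathcal E(k,l)\le3e^{-J},\qquad J=k\ln\frac{2k}{k+l}+l\ln\frac{2l}{k+l}.$$

**Proof.** The upper bound is Theorem 4.3. For the lower bound, use Lemma 5.1 with $M=\operatorname{tridiag}(-\frac12,1,-\frac12)$ of order $k+1$ and $w=(1,0,\dots,0)^T$.

Here $Y_I^l$ is the sum of $Ww$ over all words $W$ in $L,U$ with at most $l-1$ letters $U$. Likewise, $Y_{II}^k$ is the sum over words with at most $k-1$ letters $L$. A word contributes to component $i=k-l+2$ only if it has $k-l+1$ more letters $L$ than $U$.

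So $(Y_I^l-Y_{II}^k)_i$ counts the walks from 1 that have $k$ steps up and $l-1$ steps down and stay positive, each with weight $2^{-(k+l-1)}$. By the ballot theorem and Lemma 1.2(2),
$$(Y_I^l-Y_{II}^k)_i=\frac{k-l+2}{k+1}\binom{k+l-1}k2^{-(k+l-1)}\ge\frac{4l\,e^{-J}}{(k+1)(k+l)(k+l+1)}.$$
As in Theorem 5.2, $\|\zeta\|\le\sigma l=2l$. Dividing gives the claim. $\square$

The last two examples show that the hypotheses on $M$ and $z^0$ in (4.1) are needed. In both, $\omega=\gamma=1$.

**Example 5.1.** Let
$$M=\begin{pmatrix}1&-b\\-b&1\end{pmatrix},\qquad0<b<1,\qquad q=0,\qquad z^0=(1,0)^T\notin\Delta.$$
Then $z_I^1=z^*=0$, whereas $z_{II}^k=(b^{2k},b^{2k-1})^T$. Hence $N_{II}(1/2)\to\infty$ as $b\to1$. Since $E=1/2$, this also shows that the bound in Theorem 3.2 must be at least of order $\sqrt E$ for every $l\ge1$.

**Example 5.2.** Let $M$ be the nonsymmetric M-matrix $\operatorname{tridiag}(-1,1,0)$ or the symmetric L-matrix $\operatorname{tridiag}(-1,1,-1)$. Take $z^0=(1,\dots,1)^T$ and $q=Uz^0$. Then $z^0\in\Delta$, and Format I reaches the solution $0$ in one sweep. For $k\le n$, the vector $z_{II}^k$ consists of $k$ zeros followed by $n-k$ ones. So Format II needs at least $3n/4$ sweeps to halve the error.

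## VI. CONCLUSION

For symmetric M-matrices, feasible initial vectors and fixed $0<\gamma\le\omega(2-\omega)$, we have determined the worst-case gap between the two SAOR formats. In the regime of Corollary 5.3 it is $(c_*+o(1))\sqrt{l\ln(1/\varepsilon)}$ sweeps, and one-dimensional obstacle problems attain it. Apart from terms of this order and a doubling of the tolerance, the ordering has no effect and the parameters act only through $2\omega(2-\omega)/(2-\gamma)$.

For symmetric $H_+$-matrices and fixed $0<\gamma\le\omega<2$, the same quantity limits the gain over projected Gauss-Seidel to the factor $\omega$, up to the energy term in Corollary 3.3. We do not know whether the logarithm in Theorem 3.2 can be removed, or whether an exponential estimate like Theorem 4.3 holds for $\gamma>1$.
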